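# On local search in large data-independent neighborhoods for the generalized graph coloring problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized graph coloring problem asks for a $k$-coloring of an $n$-vertex graph with integer edge weights, of either sign, that minimizes the weight of the monochromatic edges. Fix $k$ and $\varepsilon>0$. Take any neighborhood that does not depend on the weights, contains the single-vertex flips, and has size at most $k^{(1-\varepsilon)n}$. We prove that there are an instance and a starting solution from which iterative improvement needs $2^{\Omega(n)}$ iterations under every pivoting rule. The result is unconditional, and it fails for size $k^{n-o(n)}$. For $k=2$ and weight-independent neighborhoods that contain all flips of up to $n^{3/4}$ vertices, we find the exact trade-off: with size $2^{\sigma n}$, $0<\sigma<1$, the best achievable worst-case number of iterations is $2^{(1-\sigma)n/2+o(n)}$. We also show that the problem is tightly PLS-complete for the $m$-flip neighborhood, with $m$ fixed, and for variable-depth search. This settles a question left open by Vredeveld and Lenstra.

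*Keywords:* Graph coloring; Local search; Very large-scale neighborhoods; Worst-case analysis

## 1. Introduction

Let $G$ be a graph on $n$ vertices with a positive or negative integer weight on each edge, and let $k\ge2$. In the *generalized graph coloring problem* (GGCP) we give each vertex one of $k$ colors, and we pay the weight of every edge whose ends receive the same color. The problem goes back to Carlson and Nemhauser [6]. It is equivalent to max $k$-cut with signed weights, and for $k=2$ to unconstrained quadratic 0–1 programming.

The basic heuristic is *iterative improvement*: move to a better neighbor for as long as there is one. A *pivoting rule* decides which better neighbor to take. A local search problem has the *all-exp property* if there are instances and starting solutions from which every pivoting rule needs exponentially many iterations. Schäffer and Yannakakis [18] established this property for max cut with the FLIP neighborhood, which recolors one vertex. It holds even for maximum degree four [15], with $2^{\Omega(n)}$ iterations [14].

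The usual remedy for a poor neighborhood is a larger one, and many neighborhoods of exponential size can be searched efficiently [1]. Vredeveld and Lenstra [20] studied two enlargements of FLIP for the GGCP, called $m$-FLIP and VD-FLIP. They observed that completeness for the class PLS [11] passes from FLIP to both, because every new local optimum is also an old one. The all-exp property does not pass on in this way, since a new move may be a shortcut. They left open whether there are *tight* reductions, which would rule out shortcuts. For other problems, too, the property has been proved for one type of move at a time. Recent examples are 3-swaps for weighted independent set [7] and exchanges of a fixed number of edges for the traveling salesman problem [8].

In this note, we treat all neighborhoods that do not depend on the weights at once. For fixed $k$ and $\varepsilon>0$, we show that each such neighborhood that contains FLIP and has size at most $k^{(1-\varepsilon)n}$ has the all-exp property, with $2^{\Omega(n)}$ iterations. There are only $k^n$ solutions in all. One distribution of instances defeats each of these neighborhoods with high probability. Conversely, adding $S$ suitable neighbors to each solution brings the number of iterations down to $O(n^3\sqrt{k^n/S})$. For $k=2$, we match this bound up to a factor $2^{o(n)}$ for neighborhoods that contain $m$-FLIP with $m/\sqrt n\to\infty$. Finally, we give the tight reductions for $m$-FLIP, with $m$ fixed, and for VD-FLIP. Our instances use weights of both signs and of exponential magnitude.

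Statements about all data-independent neighborhoods go back to Savage et al. [17], who showed that those guaranteeing an optimal traveling salesman tour must be exponentially large. Long paths that resist multiple bit flips were built by Horn et al. [9] and Rudolph [16], and Aldous [2] showed that the query complexity of local search on the $n$-cube is $2^{n/2+o(n)}$. These three works allow arbitrary objective functions, whereas ours must come from a graph on $n$ vertices. Our main construction borrows two ideas. One is a counter whose values carry unpredictable signatures, as in the cryptographic hardness results of Bitansky et al. [4] and Hubáček and Yogev [10]. The other is the use of two copies of a circuit that take turns, as in Krentel [13] and in [18]. We need no cryptographic assumption, because the key can be hidden in the weights.

## 2. Neighborhoods

Throughout, $k\ge2$ is fixed and constants may depend on it. The colors are $0,\dots,k-1$. We regard the graph as complete, giving weight zero to absent edges, and we write $w(c)$ for the cost of a coloring, or *solution*, $c$.

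A *neighborhood* $N$ assigns a set $N(c)$ of solutions to every solution $c$. Its *size* is $\max_c|N(c)|$. It is *data-independent* if it is determined by $n$ and $k$. It need not be symmetric or efficiently searchable. A neighborhood that depends on the graph but not on the weights is covered by restricting it to complete graphs.

The $m$-FLIP neighborhood of $c$ consists of the solutions that differ from $c$ in at most $m$ vertices, and FLIP is the case $m=1$. Other data-independent examples are the expansion and swap moves of Boykov et al. [5], which have size $O(2^n)$.

The variable-depth neighborhood VD-FLIP of [20], modeled on Kernighan and Lin [12], does depend on the weights. It builds a series of $n$ solutions. Each step makes the cheapest change of color among the vertices not yet changed, even if this increases the cost. Ties are broken by fixed orders of the vertices and colors. The only neighbor is the first cheapest solution in the series. A VD-FLIP-optimal solution is FLIP-optimal.

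An *$N$-walk* of length $T$ is a sequence $c_0,\dots,c_T$ with $c_i\in N(c_{i-1})$ and $w(c_i)\le w(c_0)$ for $i=1,\dots,T$. Every run of iterative improvement is an $N$-walk. So is a run that also makes zero-cost moves, as proposed in [6], or uphill moves that stay below the initial cost.

## 3. Quadratic functions and colorings

It is convenient to describe instances by means of 0–1 variables. Let $Z$ be a set of such variables, each with a color $\chi(z)\in\{1,\dots,k-1\}$. We take as vertices the elements of $Z$, a further set $Y$, and $k$ *anchors* $a_0,\dots,a_{k-1}$.

A coloring is *regular* if the anchors have distinct colors and each $z\in Z$ has the color of $a_0$ or of $a_{\chi(z)}$. When we read a regular coloring, we rename the colors so that $a_h$ has color $h$. We put $z=0$ if $z$ has color $0$, and $z=1$ otherwise. We write $[\,\cdot\,]$ for the indicator of a statement.

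**Lemma 1.** *Let $\Phi$ be an integer linear combination of the terms $1$, $z$, $zz'$ and $z([c(v)=\chi(z)]-[c(v)=0])$, where $z,z'\in Z$ and $v\in Y$. For any integer margin $D\ge1$, one can compute integer weights in polynomial time such that*

1. *on regular colorings, $w(c)=2\Phi(c)$ up to an additive constant;*
2. *an irregular coloring costs at least $D$ more than any regular one, and it is not FLIP-optimal.*

**Proof.** On regular colorings we have, for $z\ne z'$,
$$
\begin{aligned}
[c(z)=c(a_{\chi(z)})]&=z,\\
[c(z)=c(z')]&=1-z-z'+\bigl(1+[\chi(z)=\chi(z')]\bigr)zz',\\
[c(z)=c(v)]-[c(a_0)=c(v)]&=z\bigl([c(v)=\chi(z)]-[c(v)=0]\bigr).
\end{aligned}
$$
Hence there are integer weights that satisfy the first claim. Let $W_0$ be the sum of their absolute values.

Put weight $M=W_0+D$ on each edge $\{z,a_h\}$ with $h\notin\{0,\chi(z)\}$, and weight $(|Z|+1)M$ on each edge between anchors. A coloring is regular exactly when none of these edges is monochromatic, which gives the margin. If two anchors share a color, moving one of them to a color that no anchor has is an improvement. In any other irregular coloring some $z$ has a forbidden color, and giving it the color of $a_0$ is an improvement. $\square$

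## 4. Large neighborhoods may be slow

We now come to our main result. Note that the distribution in it does not depend on the neighborhood.

**Theorem 1.** *There are constants $\lambda,\nu>0$, depending only on $k$, with the following property. Let $0<\varepsilon<1$, and let $r$ be an integer with $1\le r\le\lambda\varepsilon^\nu n$. There is a distribution of instances on $n$ vertices, with weights of $O(r+\log n)$ bits and a starting solution $c_0$, such that for every data-independent neighborhood $N$ of size at most $k^{(1-\varepsilon)n}$ the following holds with probability at least $1-k^{-\varepsilon n/2}$: every $N$-walk from $c_0$ to a FLIP-optimal solution has length at least $2^r-1$.*

The instance simulates an $r$-bit counter on a small fraction of the vertices. The other vertices, called *tags*, display a random signature of the counter value. Every solution that is no worse than $c_0$ must have a correct signature on almost all tags. Single flips can advance the counter and renew the signature block by block. A move that skips a counter value, however, has to guess almost $n$ random colors.

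We use the following theorem of Spielman [19]. There are constants $C$ and $\gamma\in(0,1)$ such that, for every $r$, some Boolean circuit with $r$ inputs and at most $Cr$ gates of fan-in two maps any two distinct inputs to words that differ in at least a fraction $\gamma$ of their positions. (Input lengths not covered in [19] are handled by padding.) We fix such a circuit and identify its inputs with the integers $0,\dots,2^r-1$. The next lemma amplifies the distance in the manner of Alon et al. [3].

**Lemma 2.** *Let $0<\eta<1$, $B=\lceil2r/\eta\rceil$ and $d=\lceil\gamma^{-1}\ln(6/\eta)\rceil$. There are $B$ tuples of $d$ nodes of the circuit with the following property. If $\sigma_i(t)\in\{0,1\}^d$ is the value of tuple $i$ on input $t$, then for $t\ne t'$ we have $\sigma_i(t)=\sigma_i(t')$ for at most $\eta B$ indices $i$.*

**Proof.** Choose all entries independently and uniformly among the output positions. For fixed $t\ne t'$, a tuple agrees with probability at most $(1-\gamma)^d\le\eta/6$. Let $s=\lceil\eta B\rceil\ge2r$. The probability that $s$ or more tuples agree is at most $\binom Bs(\eta/6)^s\le2^{-s}\le4^{-r}$. There are fewer than $4^r$ pairs $t,t'$. $\square$

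We take $\eta=\varepsilon/14$ and describe the instance in the terms of Lemma 1.

*The counter.* There are variables $x_j$ and $u_j$ for $j=0,\dots,r-1$. The value $u_p=1$ signals an increment in progress, in which bit $p$ becomes $1$ and the lower bits become $0$. Put
$$
\mu=\sum_pu_p,\qquad U_{j1}=u_j,\qquad U_{j0}=\sum_{p>j}u_p,\qquad x_{j1}=x_j,\qquad x_{j0}=1-x_j.
$$
Thus $U_{j\beta}=1$ means that bit $j$ is to become $\beta$. The *old* and *new* counter values are
$$
t^0=\sum_j2^j\bigl((1-U_{j0}-U_{j1})x_j+U_{j0}\bigr),\qquad t^1=t^0+\mu.
$$
Suppose that $\mu\le1$. If $U_{j\beta}=1$, then bit $j$ of $t^1$ is $\beta$ and bit $j$ of $t^0$ is $1-\beta$. If $U_{j0}=U_{j1}=0$, both bits equal $x_j$.

*The two sides.* For $e=0,1$, *side* $e$ evaluates the circuit on input $t^e$. It consists of *cells*. A cell $g$ has one variable $g_\alpha$ for each of its possible values $\alpha$. We put $|g|=\sum_\alpha g_\alpha$, and we call $g$ *empty* if $|g|=0$. Each side has the following cells.

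- For input $j$ there is a cell with values $\beta=0,1$, whose variables we denote by $I^e_{j\beta}$. Its output is its value.
- For each gate there is a cell with values $\alpha\in\{0,1\}^2$. Its predecessors are the cells of the two nodes that feed the gate. Its output is the result of applying the gate to $\alpha$.
- For $i=1,\dots,B$ there is a *segment* of $k$ *guides* followed by $k$ *locks*, one guide and one lock for each color. These cells have values $\alpha\in\{0,1\}^d$. Their predecessors are the cells of the nodes in tuple $i$.

For an input or gate cell $g$, let $\mathrm{out}_\beta(g)$ be the sum of its variables with output $\beta$.

We order the cells of a side as follows: first the inputs, then the gates in topological order, and then the segments. The segments come in the order $1,\dots,B$ on side $0$ and in the order $B,\dots,1$ on side $1$. Let $s^e$ be the sum of $|g|$ over the last cells $g$ of the segments of side $e$.

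A regular coloring is *well-formed* if each of the following affine expressions has value $0$ or $1$:
$$
\begin{array}{lll}
(1)&\mu;&\\[2pt]
(2)&|g|,\quad |g|-|g'|&\text{for all cells } g,\text{ and } g'\text{ directly after } g;\\[2pt]
(3)&\mathrm{out}_{\alpha_q}(g^q)-g_\alpha&\text{for all } g,\alpha,q,\text{ where } g^q\text{ is predecessor } q\text{ of } g;\\[2pt]
(4)&x_{j\beta}-I^0_{j\beta},\quad U_{j\beta}+I^0_{j\beta}&\text{for all } j,\beta;\\[2pt]
(5)&x_{j\beta}+U_{j\beta}-I^1_{j\beta},\quad U_{j,1-\beta}+I^1_{j\beta}&\text{for all } j,\beta;\\[2pt]
(6)&B-s^0-s^1.&
\end{array}
$$

Consider a well-formed coloring. By (2), the nonempty cells of a side form an initial part of its order, and each of them holds a single value. By (4) and (5), $I^e_{j\beta}=1$ implies that bit $j$ of $t^e$ is $\beta$. By (3) and induction, every nonempty cell of side $e$ then holds its correct value for input $t^e$. In segment $i$ this value is $\sigma_i(t^e)$. Call a segment *complete* if it has no empty cell. By (6) and the opposite orders, for all indices $i$ but at most one, segment $i$ is complete on one of the sides.

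*The tags.* So far we have used $O(B2^d)=O(r\eta^{-1-1/\gamma})$ vertices, anchors included. Let $\nu=2+1/\gamma$, and take $\lambda$ so small that this number plus $B$ is at most $\eta n$. From the remaining vertices we form *blocks* $Y_1,\dots,Y_B$ of $R$ tags each, with $R$ as large as possible. Any vertices left over are isolated. Then
$$
(1-\eta)n\le RB\le n,\qquad R\le\eta n/2. \tag{7}
$$

For each tag $v$ and each $\alpha\in\{0,1\}^d$, choose a color $K(v,\alpha)$ independently and uniformly at random. This *key* is the only random part of the construction.

Let $z=g_\alpha$, where $g$ is a guide or lock of color $h$ in segment $i$. Put $\chi(z)=\max\{h,1\}$, and define $h'$ by $\{h,h'\}=\{0,\chi(z)\}$. All other variables have $\chi(z)=1$. The *mismatch* of $z$ is
$$
\delta(z)=z\sum_{v\in Y_i:\ K(v,\alpha)=h}\bigl(1-[c(v)=h]+[c(v)=h']\bigr).
$$
It has the form required by Lemma 1 and lies between $0$ and $2R$. It vanishes exactly when $z=0$ or all tags in the sum have color $h$.

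A well-formed coloring is *valid* if all lock variables have mismatch zero. In a valid coloring,
$$
\text{if segment } i \text{ is complete on side } e, \text{ then } c(v)=K(v,\sigma_i(t^e)) \text{ for all } v\in Y_i. \tag{8}
$$

*The objective.* Let $P$ be the sum of $\ell(\ell-1)$ over all expressions $\ell$ in (1)–(6), plus the mismatches of all lock variables. Then $P$ is a nonnegative integer, and a regular coloring is valid exactly when $P=0$.

Let $\Gamma$ be the total mismatch of the guide variables. Let $F^e$ be the sum of $|g|$ over side $e$, and let $H$ be the number of cells of a side. Define
$$
\Theta=(r+2)t^0+\mu+\sum_{j,\beta}U_{j\beta}x_{j\beta},\qquad
\Psi=\Gamma+W(1-2\mu)(F^1-F^0)-A\Theta,
$$
where $W=2R+1$ and $A=2WH+1$. Finally, let $\Phi=MP+\Psi$, where $M$ is one more than twice the sum of the absolute values of the coefficients of $\Psi$.

We apply Lemma 1 with margin $1$. The weights are at most $2^rn^{O(1)}$ in absolute value, and every invalid coloring costs more than every valid one.

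In the starting solution $c_0$, all $x_j$ and $u_j$ are zero and side $1$ is empty. Every cell of side $0$ holds its correct value for input $0$, and each $v\in Y_i$ has color $K(v,\sigma_i(0))$. This coloring is valid.

**Lemma 3.** *For every key, a valid coloring with $t^0<2^r-1$ is not FLIP-optimal.*

**Proof.** We exhibit a flip that preserves validity and decreases $\Psi$. Call side $\mu$ *active* and the other side *passive*. We use two operations on cells.

To *fill* is to give the first empty cell of the active side its correct value. This preserves (2) and (3). For an input cell it also preserves (4) and (5). Indeed, if $\mu=0$, all $U_{j\beta}$ vanish and the correct value is $x_j$. If $\mu=1$ and the correct value is $\beta$, then $U_{j,1-\beta}=0$ and $x_{j\beta}+U_{j\beta}\ge1$, and equality holds by (5) because the cell is empty. Filling decreases the middle term of $\Psi$ by $W$ and increases $\Gamma$ by at most $2R$, so it decreases $\Psi$.

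To *erase* is to empty the last nonempty cell of the passive side. This preserves (2), (3) and (4). It also preserves (5), since side $1$ is passive only when all $U_{j\beta}$ vanish. It creates no mismatch, and it decreases $\Psi$ by at least $W$.

For both operations it remains to check (6), and for filling the mismatch of a lock.

*Case 1: the active side has an empty cell.* Let $g$ be the first one. If $g$ is an input or gate cell, we fill it. Otherwise, let $g$ lie in segment $i$. Exactly $s^\mu$ segments precede segment $i$ on the active side, so exactly $B-1-s^\mu$ precede it on the passive side.

If segment $i$ of the passive side has a nonempty cell, we erase. The $B-1-s^\mu$ earlier segments stay complete, so (6) is preserved.

Suppose instead that segment $i$ of the passive side is empty. Then $s^0+s^1=B-1$, so filling preserves (6). If $g$ is a guide, we fill it. If $g$ is a lock, all $k$ active guides of segment $i$ hold $\alpha=\sigma_i(t^\mu)$. If some $v\in Y_i$ has a color other than $K(v,\alpha)$, we give it that color. All mismatch terms of $v$ then vanish, and $\Gamma$ decreases. If there is no such $v$, we fill $g$, which creates no mismatch.

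*Case 2: the active side is full and the passive side is not empty.* We erase. Here $s^\mu=B$, so the passive side has no complete segment and (6) is not affected.

*Case 3: the active side is full and the passive side is empty.* We flip a counter variable so that $\Theta$ increases. Such a flip leaves $\Gamma$ unchanged and changes the middle term of $\Psi$ by at most $2WH<A$, so it decreases $\Psi$. Only (1), (4) and (5) need checking.

If $\mu=0$, let $p$ be the least index with $x_p=0$, which exists since $t^0<2^r-1$. Set $u_p=1$. The expressions $U_{j\beta}$ that become $1$ have $x_{j\beta}=0$, and hence $I^0_{j\beta}=0$. As side $1$ is empty, (4) and (5) still hold. The value $t^0$ is unchanged and $\Theta$ increases by $1$.

If $\mu=1$, side $0$ is empty, so (4) is no obstacle. Suppose that $U_{j\beta}=1$ and $x_j\ne\beta$ for some $j$ and $\beta$. Set $x_j=\beta$. Since $I^1_{j\beta}=1$, condition (5) is preserved, and $\Theta$ increases by $1$.

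If there are no such $j$ and $\beta$, then $x$ is the binary expansion of $t^1$. Reset the variable $u_p$ that equals $1$. Condition (5) holds because $I^1_{j\beta}=x_{j\beta}$ for all $j$ and $\beta$. The value $t^0$ increases by $1$, while the other terms of $\Theta$ decrease by at most $r+1$ in total. So $\Theta$ increases. $\square$

**Lemma 4.** *Let $c$ and $c'$ be well-formed colorings with $t^0(c')\ge t^0(c)+2$. The probability that both are valid is at most $k^{-(2-7\eta)n}$.*

**Proof.** For each of the two colorings, select $B-1$ indices $i$, and for each of them a side on which segment $i$ is complete. This selection does not involve the key. By (8), validity of either coloring prescribes $R(B-1)$ entries of the key.

The two colorings can prescribe a common entry in block $i$ only if $\sigma_i(t^e(c))=\sigma_i(t^{e'}(c'))$ for some $e,e'\in\{0,1\}$. Now $t^e(c)\le t^0(c)+1<t^{e'}(c')$. By Lemma 2, there are at most $4\eta B$ such blocks. By (7), the number of distinct entries prescribed is therefore at least
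$$
R(2B-2-4\eta B)\ge2(1-\eta)n-\eta n-4\eta n=(2-7\eta)n.\qquad\square
$$

**Proof of Theorem 1.** Consider the pairs of well-formed colorings $c,c'$ with $c'\in N(c)$ and $t^0(c')\ge t^0(c)+2$. This set of pairs does not depend on the key, and it has at most $k^{(2-\varepsilon)n}$ elements. By Lemma 4 and $7\eta=\varepsilon/2$, with probability at least $1-k^{-\varepsilon n/2}$ none of these pairs consists of two valid colorings.

Assume that this is the case. All solutions on an $N$-walk from $c_0$ are valid, so each step increases $t^0$ by at most $1$. The walk starts at $t^0=0$. By Lemma 3, it cannot meet a FLIP-optimal solution before $t^0=2^r-1$. $\square$

**Corollary 1.** *Fix $\varepsilon>0$. For every data-independent neighborhood that contains FLIP and has size at most $k^{(1-\varepsilon)n}$, there are an instance and a starting solution from which iterative improvement needs $2^{\Omega(n)}$ iterations under every pivoting rule.*

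*This holds in particular for $m$-FLIP with $1\le m\le(1-1/k-\varepsilon)n$. For $m\ge(1-1/k)n$, every solution has a global optimum among its $m$-FLIP neighbors.*

**Proof.** A local optimum of such a neighborhood is FLIP-optimal, so Theorem 1 gives the first claim. By Hoeffding's inequality, $m$-FLIP has size at most $\exp(-2\varepsilon^2n)\,k^n$ in the stated range, which gives the second. For the last claim, shift the colors of an optimal solution cyclically. One of the $k$ shifts agrees with the given solution on at least $n/k$ vertices. $\square$

For $k\ge3$, the corollary also covers expansion and swap moves. Some restriction on the use of the weights is needed in any unconditional result of this kind. If P = NP, one can add a global optimum to every FLIP neighborhood in polynomial time.

## 5. Size may be traded for speed

We next show that the bound on the size in Corollary 1 cannot be raised to $k^{n-o(n)}$. The argument adapts the sampling algorithm of Aldous [2]. It proves that the neighborhood exists, not that it can be computed efficiently. *Best improvement* always moves to a cheapest neighbor, with ties broken lexicographically.

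**Theorem 2.** *Let $1\le S\le k^n$ be an integer. Every data-independent neighborhood can be extended, by at most $S$ neighbors per solution, to a data-independent neighborhood in which best improvement stops after $O(n^3\sqrt{k^n/S})$ iterations, for all weights and all starting solutions.*

**Proof.** Give each solution $S$ additional neighbors, chosen independently and uniformly at random. Put $L=\lceil\sqrt{k^n/S}\,\rceil$.

A run of best improvement depends on the weights only through the weak order that they induce on the solutions. This order is determined by the signs of $p=\binom{k^n}2$ linear forms in $q=\binom n2$ variables. By the standard bound on the number of faces of a hyperplane arrangement, there are at most $\sum_{i\le q}2^i\binom pi\le(2p+1)^q\le k^{n^3}$ such orders.

Fix an order and a starting solution, and let $X$ be a set of $L$ cheapest solutions. Reveal the random neighbors of a solution when the run visits it. No solution is visited twice. So, given the past, each visited solution has no random neighbor in $X$ with probability at most $\exp(-LS/k^n)\le\exp(-1/L)$.

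Once a visited solution has a neighbor in $X$, the run stops or moves to a solution that is at least as good as this neighbor. Fewer than $L$ solutions are better still. Hence, for an integer $\tau$, the run takes more than $(\tau+1)L$ iterations with probability at most $\exp(-\tau)$. Take the least $\tau>(n^3+n)\ln k$, and sum over all orders and starting solutions. $\square$

For two colors, the square root is the right answer as soon as the neighborhood contains moves of moderate radius. Such moves can rewrite a whole block at once, which allows a more economical signature.

**Theorem 3.** *Let $k=2$. There is a constant $C'$ with the following property. Let $C'\sqrt n\le m\le n$, and let $N$ be a data-independent neighborhood of size at most $S$, where $S\ge1$. Then there are an instance and a solution $c_0$ such that every $N$-walk from $c_0$ to an $m$-FLIP-optimal solution has length at least*
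$$
2^{-C'n^{3/2}/m}\sqrt{2^n/S}.
$$

**Proof.** Put $D=\lceil\sqrt n\,\rceil$ and $B=\lceil2n/m\rceil$, so that $BD=O(n^{3/2}/m)$. Let $b$ be the largest integer with
$$
2Db+16BD\le n-\log_2S. \tag{9}
$$
If $b\le0$, the claimed bound is at most $1$ for large $C'$, and any $c_0$ that is not FLIP-optimal will do. So let $b\ge1$ and $Q=2^b$. Note that $b\le D$, and that $Q^D\ge2^{-9BD}\sqrt{2^n/S}$.

The counter is a vector $\xi$ of digits $\xi_1,\dots,\xi_D\in\{0,\dots,2Q-1\}$, each stored in $b+1$ variables. Let $\ell_j=[\xi_j\ge Q]$ be the leading bit of $\xi_j$. Define
$$
t(\xi)=\sum_jQ^{j-1}\xi_j,\qquad\Theta(\xi)=\sum_j(Q+1)^{j-1}\xi_j.
$$

There are $D$ operations, each of which adds a vector $\Delta_j$ to $\xi$. Operation $1$ adds $1$ to $\xi_1$, and is *allowed* if $\ell_1=0$. Operation $j\ge2$ subtracts $Q$ from $\xi_{j-1}$ and adds $1$ to $\xi_j$, and is allowed if $\ell_{j-1}=1$ and $\ell_j=0$. An allowed operation keeps the digits in range, increases $t$ by $0$ or $1$, and increases $\Theta$ by at least $1$. If no operation is allowed, then all $\ell_j$ equal $1$, and $t(\xi)\ge Q^D$.

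Let $R=\lfloor(n-Db-6BD)/B\rfloor$, which is positive by (9). For $i=1,\dots,B$ we introduce *flags* $u_{i1},\dots,u_{iD}$, and a nonnegative integer $y_i$ stored in $R+3D$ variables. Together with the counter and the anchors, this takes at most $Db+BR+6BD\le n$ vertices. The others are isolated.

Put $\xi^i=\xi+\sum_ju_{ij}\Delta_j$, and choose $K_{i0},\dots,K_{iD}$ independently and uniformly from $\{0,\dots,2^R-1\}$. A regular coloring is *well-formed* if all flags that equal $1$ belong to one and the same allowed operation. It is *valid* if, in addition,
$$
y_i=K_{i0}+\sum_{j=1}^DK_{ij}\xi^i_j,\qquad i=1,\dots,B. \tag{10}
$$
For a well-formed coloring the right-hand side is less than $2^R\cdot2DQ$, so it fits in $y_i$.

Let $P$ be the sum of all products $u_{ij}\ell_j$, all products $u_{ij}(1-\ell_{j-1})$ with $j\ge2$, all products $u_{ij}u_{i'j'}$ with $j\ne j'$, and the squared errors in (10). Apply Lemma 1 to
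$$
\Phi=MP-(B+1)\Theta(\xi)-\sum_{i,j}u_{ij},
$$
with $M$ so large that every invalid coloring costs more than every valid one. Let $c_0$ be valid, with $\xi=0$ and all flags zero.

A valid coloring with $t(\xi)<Q^D$ is not $m$-FLIP-optimal. If all $B$ flags of operation $j$ are set, we clear them and add $\Delta_j$ to $\xi$, which leaves every $\xi^i$ unchanged. Otherwise we set one more flag $u_{ij}$ and rewrite $y_i$. Here $j$ is the operation already flagged, or any allowed operation if there is none. Both moves preserve validity and decrease $\Phi$. They flip at most $B+2b+2$ and $R+3D+1$ vertices, respectively. Since $R\le m/2$, both numbers are at most $m$ if $C'$ is large.

Now take two well-formed colorings whose counters satisfy $t(\xi')\ge t(\xi)+2$. For every $i$ we have $\xi^i\ne\xi'^{\,i}$, so the vectors $(1,\xi^i)$ and $(1,\xi'^{\,i})$ are linearly independent. The two equations (10) therefore determine two of the numbers $K_{ij}$ from the others. Hence both colorings are valid with probability at most $2^{-2RB}$.

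As $RB\ge n-Db-7BD$, inequality (9) gives $2^nS\,2^{-2RB}<1$. So we can fix the $K_{ij}$ such that no $N$-move between valid colorings increases $t$ by more than $1$. Every $N$-walk from $c_0$ to an $m$-FLIP-optimal solution then has length at least $Q^D$. $\square$

If $m=o(n)$, then $m$-FLIP has size $2^{o(n)}$. Theorems 2 and 3 thus give the following.

**Corollary 2.** *Let $k=2$, fix $0<\sigma<1$, and let $m=o(n)$ with $m/\sqrt n\to\infty$. Consider the data-independent neighborhoods of size at most $2^{\sigma n}$ that contain $m$-FLIP. Over all these neighborhoods and all pivoting rules, the smallest worst-case number of iterations of iterative improvement is $2^{(1-\sigma)n/2+o(n)}$.*

We do not know the exact exponent for neighborhoods that are only required to contain FLIP, or for $k\ge3$.

## 6. Local optima may be hard to reach

We finally turn to the question of Vredeveld and Lenstra. A PLS reduction maps an instance to a new one, and it maps each solution $c$ of the new instance back to a solution $\pi(c)$, in such a way that local optima go to local optima. It is *tight* [18] if there is a set $\mathcal R$ of solutions of the new instance such that

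- $\mathcal R$ contains all local optima;
- for each original solution $p$, one can construct in polynomial time a $c\in\mathcal R$ with $\pi(c)=p$;
- if improving moves lead from $c\in\mathcal R$ to $c'\in\mathcal R$ without meeting $\mathcal R$ in between, then $\pi(c')$ equals $\pi(c)$ or is a better neighbor of it.

Max cut with FLIP is complete for PLS under tight reductions [18]. A tightly complete problem has the all-exp property, and it is PSPACE-hard to find a local optimum that is reachable from a given solution [21]. Both problems below belong to PLS [20].

**Theorem 4.** *For fixed $k\ge2$ and $m\ge1$, the GGCP with the $m$-FLIP neighborhood is tightly PLS-complete.*

**Proof.** Write a max cut instance as the minimization of a multilinear quadratic polynomial $f$ with integer coefficients over the corners of the cube $[0,1]^r$. We will subdivide each edge of this cube into $L=6m+1$ steps.

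Introduce variables $x_{ij}$ for $i\le r$ and $j\le L$, and $v_j,v'_j$ for $j=0,\dots,m$, all with $\chi=1$. Put
$$
y_i=\frac1L\sum_jx_{ij},\qquad\phi_i=\sum_{j\le3m}x_{ij}-\sum_{j>3m+1}x_{ij},\qquad\Psi=2L^2f(y)+\sum_i\phi_i,
$$
$$
P_1=\sum_i\sum_{j<j'}(1-x_{ij})x_{ij'}+\sum_j(v_j+1-v'_j),\qquad P_2=\sum_{i<i'}\phi_i\phi_{i'}.
$$
Apply Lemma 1 to $\Phi=M_1P_1+M_2P_2+\Psi$, where each $M_i$ exceeds the range of the sum of the later terms. A regular coloring is *valid* if $P_1=P_2=0$.

If $P_1>0$, we can decrease it by correcting some $v_j$ or $v'_j$, or by flipping the first zero of a row $x_{i1},\dots,x_{iL}$ in which a zero precedes a one. If $P_1=0$, then $\phi_i=L\min\{y_i,1-y_i\}$. If moreover $P_2>0$, we can decrease $P_2$ by moving a fractional $y_i$ one step toward the nearest integer. So invalid colorings are not FLIP-optimal. They also cost more than valid ones.

In a valid coloring, $y$ lies on an edge of the cube. We let $\pi$ be the nearest corner, and we define $\pi$ arbitrarily on invalid colorings. Along the edge from $p$ to $p'$, the successive increments of $\Psi$ are
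$$
\underbrace{s+1,\dots,s+1}_{3m},\quad s,\quad\underbrace{s-1,\dots,s-1}_{3m},\qquad\text{where } s=2L\bigl(f(p')-f(p)\bigr). \tag{11}
$$
They are nonincreasing, and at most one of them is zero. Hence no interior point of an edge is FLIP-optimal, and a corner is FLIP-optimal only if it is a local optimum of $f$. This gives a PLS reduction.

A move between valid colorings leaves some $v_j$ and some $v'_j$ untouched, so it preserves the colors of $a_0$ and $a_1$. It therefore moves $y$ by at most $m$ steps along the subdivided cube.

Let $\mathcal R$ be the set of valid colorings within $m$ steps of a corner. A move within $\mathcal R$ preserves $\pi$. A move that leaves $\mathcal R$ near $p$ ends on an edge $pp'$, at most $2m$ steps from $p$. The later moves stay on this edge until they reach $\mathcal R$. If $f(p')\ge f(p)$, then by (11) they all go toward $p$. Otherwise $p'$ is a better neighbor of $p$. So the reduction is tight. $\square$

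VD-FLIP depends on the weights, so Theorem 1 does not apply to it. Here we use the fact that a series changes each vertex only once.

**Theorem 5.** *For fixed $k\ge2$, the GGCP with the VD-FLIP neighborhood is tightly PLS-complete.*

**Proof.** Take the previous construction with $m=1$ and $L=7$. Add a variable $z$ with $\chi(z)=1$, and put
$$
E_1=\sum_i(x_{i1}-x_{i7}),\qquad E_2=\sum_i(x_{i2}-x_{i6}),\qquad P_3=E_2(1-z)+z(1-E_1).
$$
Let $\Phi=M_1P_1+M_2P_2+M_3P_3+\Psi$. Validity now also requires $P_3=0$. Given $P_1=P_2=0$, this says that $z=0$ at the corners, and that $z=1$ at points two or more steps from every corner. A violation is repaired by flipping $z$.

The valid colorings thus form a subdivided cube in which each edge has two extra steps of zero cost. These flip $z$, one step away from either end.

Let $D$ be an integer larger than twice the range of $\Psi$. Choose $M_1\gg M_2\gg M_3$ and the margin of Lemma 1 so that invalid colorings are not FLIP-optimal and cost more than $D$ above all valid ones.

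Add a separate component with vertices $o,o',d,d'$. The edges $od$ and $od'$ have weight $-(D+1)$, and $dd'$ has weight $1$. The edge $oo'$ has weight $-M$, where $M-2(D+1)$ exceeds the total absolute weight of all other edges. Call the component *quiet* if its four vertices have the same color. If it is not quiet, it costs at least $D$ more, and it can be improved by giving some vertex the color of $o$.

Let $\mathcal R$ be the set of valid colorings with a quiet component. These colorings are cheaper than all others, and they include all FLIP-optimal ones. Again $\pi$ is the nearest corner.

Consider the series that VD-FLIP builds from $c\in\mathcal R$. A flip that stays in $\mathcal R$ costs less than $D$, a flip of $d$ or $d'$ costs exactly $D$, and all other flips cost more. So the series first follows a greedy path in the subdivided cube, for as long as this is possible without changing a vertex twice. Then it flips $d$ or $d'$.

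The vertices $o$ and $o'$ are flipped last, so from this point on the component is not quiet, except possibly in the last solution. For $k=2$, the last solution is $c$ with the colors exchanged. For $k\ge3$, the second of $d$ and $d'$ avoids the new color of the first, so the last solution is not quiet either. Hence a neighbor that is better than $c$ lies on the greedy path.

If $c$ is not at a corner, then by (11) there is an improving step of $y$. If this step is not available at once, it is blocked by $z$. In that case $c$ is one step from a corner, and the step in the other direction has positive cost. The series then flips $z$ and takes the improving step. So the VD-FLIP-optimal solutions are corners, and by (11) they are local optima of $f$.

It remains to consider an improving move from $c\in\mathcal R$ to $c'$ with $p=\pi(c)\ne\pi(c')=p'$. Crossing the middles of two edges takes two flips of $z$. So the path crosses exactly one middle, and $pp'$ is an edge of the cube. Suppose that $f(p')\ge f(p)$.

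If $c$ lies on this edge with $z=1$, then by (11) the step toward $p$ is strictly cheaper than the step toward $p'$. The path takes it and cannot undo it, so it never crosses the middle of the edge. This is a contradiction.

Otherwise, the path sets $z=1$ on this edge, one step from $p$. It cannot flip $z$ again, so $c'$ is a later interior point of the edge. By (11) with $s\ge0$, no interior point is cheaper than the one next to $p$. This contradicts the choice of $c'$ as the first cheapest solution of the series.

Hence $f(p')<f(p)$, and the reduction is tight. $\square$
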